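\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tv}{\operatorname{tv}}
\newcommand{\sg}{\nabla^{\mathrm{s}}}

\title{\bf The Limits of Whitening in Synthetic Likelihood:\\
How Many Statistics Does Smooth, Lossless Decorrelation Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whitening reduces the simulation cost of Bayesian synthetic likelihood from quadratic to linear in the number of summary statistics. However, a whitening matrix generally removes correlation at only one parameter value. We ask what can be achieved by any fixed smooth transformation, linear or not, in the large-sample regime where the mean of the summaries identifies $p$ parameters. For a generic model, we show that transformed statistics which lose no information and are uncorrelated on an open set of parameters must number at least $p(p+1)/4$. The bound is sharp. Locally, $\lceil p(p+1)/4\rceil$ statistics suffice for every analytic model with at least that many summaries, some of which may be pure noise. Up to rounding, this is half the number needed for an identity covariance. For smooth models on a compact convex parameter set, again padded with noise if necessary, $\lfloor p^2/4\rfloor+3p+2$ statistics suffice globally, and we bound the error of the resulting posterior. Thus exact smooth whitening can remove the quadratic cost in the number of summaries, but not the quadratic cost in the number of parameters.
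\end{abstract}

\section{Introduction}

Many statistical models are easy to simulate from but have likelihoods that cannot be evaluated. Approximate Bayesian computation \citep{sisson} handles such models by comparing simulated and observed summary statistics. Bayesian synthetic likelihood (BSL) instead fits a Gaussian distribution to the simulated summaries at each proposed parameter value \citep{wood,price}. Most of its simulation effort goes into the covariance matrix, which has motivated sparse and shrinkage estimators \citep{an,ong}.

\citet{priddle} showed that a number of simulations linear in the number of summaries controls the variance of the log synthetic likelihood when the summaries are uncorrelated. Their bound for a full covariance matrix is quadratic. Their whitening BSL (wBSL) therefore multiplies the summaries by a fixed matrix, computed at a pilot parameter value, and shrinks the remaining correlations towards zero. They make two observations that prompt the present work. Because the variances are re-estimated at each iteration, the transformed covariance need only be diagonal, and need not be the identity. Also, one might search for the transformation that loses the least accuracy.

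In this article we study the limit of that search. We allow the transformation to be nonlinear and to change the number of statistics. We require it to be smooth, to lose no information, and to remove all correlation over a set of parameter values. We work in the large-sample regime of \citet{frazier}, in which the mean of the summaries identifies the $p$ parameters and correlation is measured by the delta method. The cost of a diagonal synthetic likelihood is proportional to the number $r$ of transformed statistics, so the question is how small $r$ can be. For analytic models, near a given parameter value, the worst-case answer is exactly
\[
r=\left\lceil \frac{p(p+1)}{4}\right\rceil .
\]
The lower bound holds for generic models, and a quadratic lower bound persists for transformations that merely have a Lipschitz Jacobian. For smooth models we also construct a single transformation for a whole compact convex parameter set, with $r=p^2/4+\mathcal O(p)$.

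The closest earlier results concern two special cases. The first is $r=p$. An identity covariance is then possible only when the information metric is flat \citep{holland}, while a diagonal covariance amounts to an orthogonal parameterisation \citep{coxreid}. Smooth orthogonal coordinates exist locally for $p\le3$, but generally not for $p\ge4$ \citep{deturck,gauduchon}. \citet{sorrenson} discuss a related limitation of variational autoencoders. The second case has $r>p$ and an identity covariance, and is the isometric embedding problem. The local analytic answer is $p(p+1)/2$ \citep{janet,cartan}, which is generically necessary \citep{gromov}. Global smooth embeddings \citep{nash56} exist in dimension $p^2/2+\mathcal O(p)$ \citep{gunther91}.

Our problem is to write a metric as a sum of as few ``primitive'' metrics $w\,d\nu^2$ as possible. These were introduced by \citet{nash54}, and the usual local decomposition has $p(p+1)/2$ terms. To our knowledge, it has not been shown before that half as many suffice. The proofs use the jet counting of \citet{gromov}, the induction of \citet{janet} and the device of \citet{gunther89} for avoiding loss of derivatives. The additional ingredient is a pair of explicit model solutions, one local and one periodic. In each, the variances control about half of the entries of the metric and the curvature of the mean controls the rest.

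Section \ref{sec:bsl} gives the setting and recalls the cost of BSL. Section \ref{sec:main} states the lower bound and the two constructions. Section \ref{sec:cost} draws the consequences for simulation cost and posterior accuracy, and Section \ref{sec:disc} discusses limitations. Proofs are in the appendices.

\section{Bayesian Synthetic Likelihood}\label{sec:bsl}

Let $\theta\in\Theta\subset\R^p$, with $p\ge2$, have prior $\pi$. Let $s\in\R^d$ be the summary statistic of a dataset of size $m$, with observed value $s_y$. At each proposed $\theta$, BSL simulates $n$ summaries and evaluates at $s_y$ the Gaussian density with their sample mean and covariance. In wBSL the summaries are first replaced by $Ws$, for one of the matrices in \citet{kessy}. The sample correlations are then multiplied by $\gamma\in[0,1]$, following \citet{warton}. For any $\gamma<1$, this shrinkage leaves a covariance matrix unchanged if and only if the matrix is diagonal.

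We consider summaries that are approximately $\N(\mu(\theta),\Sigma(\theta)/m)$. Throughout, smooth means $C^\infty$, analytic means real analytic, and $D$ denotes the Jacobian.

\begin{assumption}\label{a:model}
The set $\Theta$ is compact and convex, with non-empty interior. On a neighbourhood of $\Theta$, the functions $\mu$ and $\Sigma$ are smooth, $\mu$ is injective, $D\mu$ has rank $p$, and $\Sigma$ is positive definite.
\end{assumption}

\begin{assumption}\label{a:clt}
For every $\theta\in\Theta$, the summary $s$ has a density, and its distribution is within total variation distance $\rho_m$ of $\N(\mu(\theta),\Sigma(\theta)/m)$.
\end{assumption}

Assumption \ref{a:clt} is used only in Theorem \ref{t:post}. In the Gaussian approximation, the limiting information per observation is
\[
g(\theta)=D\mu(\theta)^\top\Sigma(\theta)^{-1}D\mu(\theta).
\]
Every smooth positive definite $g$ arises in this way: take $\mu(\theta)=(\theta,0)$ and $\Sigma=g^{-1}\oplus I_{d-p}$. Appending independent $\N(0,1/m)$ variables to $s$ changes neither $g$ nor the posterior. Hence $d$ can always be increased without further model simulations.

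The number $n$ is usually tuned to keep the variance of the log synthetic likelihood near a fixed value \citep{price}. Suppose that the summaries are exactly Gaussian, and let $z$ be the standardised observed summary. By the delta method, the asymptotic variance as $n\to\infty$ is
\[
\frac1n\Big\{|z|^2+\tfrac12\|zz^\top-I_d\|_F^2\Big\}
\qquad\text{or}\qquad
\frac1n\sum_{i=1}^d\Big\{z_i^2+\tfrac12(z_i^2-1)^2\Big\},
\]
for a full covariance estimate, or for a diagonal estimate with uncorrelated summaries, respectively. Averaging over $z\sim\N(0,I_d)$ gives $\mathcal C/n$, where
\begin{equation}\label{e:cost}
\mathcal C_{\rm full}(d)=\frac{d(d+3)}2,\qquad \mathcal C_{\rm diag}(d)=2d .
\end{equation}
We use these constants to compare simulation costs.

\section{Whitening at every parameter value}\label{sec:main}

Let $T$ be a continuously differentiable map from an open subset of $\R^d$ to $\R^r$, not depending on $\theta$. The limiting mean and scaled covariance of $T(s)$ are
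\[
\nu(\theta)=T(\mu(\theta)),\qquad
\Omega(\theta)=DT(\mu(\theta))\,\Sigma(\theta)\,DT(\mu(\theta))^\top .
\]
We call $T$ \emph{lossless} on a set of parameter values if, on that set, $\Omega$ is positive definite and
\begin{equation}\label{e:lossless}
D\nu^\top\Omega^{-1}D\nu=g .
\end{equation}
This is automatic when $r=d$ and $DT$ is invertible, as in wBSL. We call $T$ \emph{decorrelating} on the set if $\Omega$ is diagonal there. When both properties hold, the weights $w_i=1/\Omega_{ii}$ are positive and
\begin{equation}\label{e:main}
G(\nu,w):=\sum_{i=1}^r w_i\,\nabla\nu_i\nabla\nu_i^\top=g .
\end{equation}
Conversely, solutions of \eqref{e:main} yield transformations (Lemma \ref{l:lift} in Appendix \ref{app:local}).

Nonlinearity helps even in simple models. For two of the three proportions in a trinomial sample, $\mu(\theta)=\theta$ and $\Sigma(\theta)=\diag(\theta)-\theta\theta^\top$. The covariance of $a^\top s$ and $b^\top s$ has quadratic part proportional to $(a^\top\theta)(b^\top\theta)$, so no invertible matrix is decorrelating on an open set. In contrast, $T(s)=(s_1,s_2/(1-s_1))$ is decorrelating throughout the open simplex.

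\subsection{A lower bound}

The lower bound applies to any affine space $\mathcal P$ of symmetric $r\times r$ matrices in which the precision matrix is required to lie. Write $e$ for its dimension. Thus $e=r$ for diagonal matrices, $e=0$ for the identity, and $e$ is $r$ plus the number of edges for a fixed Gaussian graphical model. A function is $C^{k-1,1}$ if its derivatives of order $k-1$ exist and are locally Lipschitz.

\begin{theorem}\label{t:lower}
Let $k\ge2$ and suppose that
\[
r+e\le\frac{p(p+1)}2-\frac{p^2}{k+1}.
\]
There is a non-zero polynomial $Q[g]$ in the entries of $g$ and their derivatives up to order $k$, depending only on $p$, $k$ and $\mathcal P$, with the following property. Suppose that Assumption \ref{a:model} holds, and that a $C^{k-1,1}$ transformation into $\R^r$ is lossless with $\Omega^{-1}\in\mathcal P$ on an open set $U\subset\Theta$. Then $Q[g]=0$ on $U$.
\end{theorem}

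The proof is in Appendix \ref{app:lower}. For given $k$ and $\mathcal P$, we call a model \emph{generic} if $Q[g]$ vanishes identically on no non-empty open set. For analytic $g$, it is enough that $Q[g]\neq0$ at one point. This holds for Lebesgue-almost every choice of the Taylor coefficients up to order $k$ at that point.

Take $e=r$. The choices $k=p^2-1$ and $k=2$ show that, for a generic model and any $d$, a transformation that is lossless and decorrelating on a non-empty open set has
\begin{align}
r&\ge p(p+1)/4 &&\text{if it is $C^{p^2-1}$, and in particular if it is smooth;}\label{e:low}\\
r&> p(p+3)/12 &&\text{if its Jacobian is locally Lipschitz.}\label{e:lowlip}
\end{align}
Some regularity is essential. By the theorem of \citet{nash54} and \citet{kuiper}, equation \eqref{e:main} has solutions with $r=p+1$ in which $\nu$ is only $C^1$.

\subsection{Attaining the bound}

Equation \eqref{e:main} consists of $p(p+1)/2$ equations in $2r$ unknown functions. Our main result is that it can be solved as soon as there are as many unknowns as equations.

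\begin{theorem}\label{t:local}
Suppose that Assumption \ref{a:model} holds, that $\mu$ and $\Sigma$ are analytic near $\theta^0\in\Theta$, and that
\[
p(p+1)/4\le r\le d .
\]
Then there is an analytic transformation into $\R^r$ that is lossless and decorrelating on a neighbourhood of $\theta^0$.
\end{theorem}

The proof is in Appendix \ref{app:local}. Together with \eqref{e:low}, this identifies the local threshold exactly. For example, four parameters generically admit no smooth orthogonal parameterisation, but five uncorrelated statistics always suffice in the analytic case.

At the price of $\mathcal O(p)$ further statistics, we can dispense with both analyticity and the pilot value $\theta^0$.

\begin{theorem}\label{t:global}
Suppose that Assumption \ref{a:model} holds and that
\[
\lfloor p^2/4\rfloor+3p+2\le r\le d .
\]
Then there is a smooth diffeomorphism $\tilde T=(T,T')$ of $\R^d$, equal to the identity outside a compact set, whose first $r$ coordinates $T$ are lossless and decorrelating on all of $\Theta$. Moreover, on $\Theta$,
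\begin{equation}\label{e:full}
\tilde T(\mu)=(\nu,0),\qquad D\tilde T(\mu)\,\Sigma\, D\tilde T(\mu)^\top=\Omega\oplus I_{d-r}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:global}. The number of statistics does not depend on the size of $\Theta$ or on how strongly the correlations vary. By \eqref{e:low}, the leading constant $1/4$ is optimal. Table \ref{tab} compares these numbers with the requirement for an identity covariance. It quantifies the benefit of re-estimating the variances that \citet{priddle} observed empirically.

\begin{table}[h]
\centering
\begin{tabular}{l|rrrrrr}
Number of parameters $p$ & 2&3&4&5&10&20\\ \hline
Identity, local analytic (Janet--Cartan; sharp) &3&6&10&15&55&210\\
Diagonal, local analytic (Theorem \ref{t:local}; sharp) &2&3&5&8&28&105\\
Diagonal, global smooth (Theorem \ref{t:global}) &9&13&18&23&57&162
\end{tabular}
\caption{\small Numbers of lossless statistics that suffice for each covariance structure.}
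\label{tab}
\end{table}

\section{Simulation cost and posterior accuracy}\label{sec:cost}

\subsection{Simulation cost}

Consider a model with one summary per parameter, as in \citet{fearnhead}. By \eqref{e:cost}, standard BSL has cost constant $p(p+3)/2$. One might hope that an ideal whitening transformation would reduce this to $2p$. However, for a generic model, \eqref{e:low} shows that every smooth, lossless and decorrelating transformation has
\[
\mathcal C_{\rm diag}(r)=2r\ge p(p+1)/2
\]
in the Gaussian limit, however many noise variables are appended. The saving over standard BSL is therefore at most a factor of $(p+3)/(p+1)$.

When $d$ is much larger than $p$, the saving is substantial. Theorem \ref{t:local} reduces the constant from $d(d+3)/2$ to $2\lceil p(p+1)/4\rceil$ locally, and Theorem \ref{t:global} reduces it to $p^2/2+\mathcal O(p)$ globally. Neither value depends on $d$. The preceding comparison shows that nearly all of this gain is already available from compression to $p$ statistics.

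\subsection{Posterior accuracy}

Run wBSL with complete shrinkage ($\gamma=0$), using $T(s)$ from Theorem \ref{t:global} in place of $Ws$. Let $\nu_n$ be the sample mean of the $n$ transformed simulations, and $\Omega_n$ the diagonal matrix of their sample variances. The Markov chain has target
\[
\pi_n(d\theta\mid s_y)\propto\pi(d\theta)\,
\mathbb E_\theta\big[\N(T(s_y)\mid\nu_n,\Omega_n)\big].
\]
The next result compares this, in total variation, with the exact posterior given all $d$ summaries.

\begin{theorem}\label{t:post}
Suppose that Assumption \ref{a:clt} and the conditions of Theorem \ref{t:global} hold. For every prior on $\Theta$, every $n\ge4$ and every $m\ge1$,
\[
\mathbb E\,\tv\big\{\pi_n(\cdot\mid s_y),\pi(\cdot\mid s_y)\big\}
\le 2\sqrt{r/n}+2(n+1)\big(\rho_m+Cm^{-1/2}\big).
\]
The expectation is under the prior predictive distribution of $s_y$. The constant $C$ depends only on $\Theta$, $\mu$, $\Sigma$ and $\tilde T$.
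\end{theorem}

The proof is in Appendix \ref{app:post}. If $\rho_m\to0$, then for any fixed accuracy, $n=\mathcal O(p^2)$ simulations per iteration suffice once $m$ is large.

\section{Discussion}\label{sec:disc}

We have found the number of statistics needed to make the diagonal synthetic likelihood exact in the large-sample limit. The answer is exact for local analytic transformations, and correct to leading order for global smooth ones. Allowing the variances to depend on the parameter halves this number, but leaves it quadratic in $p$.

The results have three limitations. First, the constructions use the functions $\mu$ and $\Sigma$. They describe what a learned transformation could achieve, and we have not studied the cost of learning one. Second, the mean must identify the parameter. This excludes examples in \citet{priddle} where a zero-mean time series is its own summary. Third, the lower bound concerns exact decorrelation without loss. It does not conflict with the good approximations that wBSL gives near a well-chosen pilot value.

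The lower bound does extend to approximate transformations of bounded complexity. Take a generic model under the conditions of Theorem \ref{t:lower}. On a fixed ball, bound the $C^{k-1,1}$ norm of $\nu$ and the $C^{k-2,1}$ norm of $\Omega^{-1}$. Then the error in \eqref{e:lossless} and the distance from $\Omega^{-1}$ to $\mathcal P$ cannot both tend uniformly to zero. Otherwise the Arzel\`a--Ascoli theorem would give an exact solution of the kind excluded in Appendix \ref{app:lower}.

Two gaps remain. We do not know the best linear term in Theorem \ref{t:global}. For transformations with a Lipschitz Jacobian, \eqref{e:lowlip} and Theorem \ref{t:global} determine the order $p^2$, but only place the constant between $1/12$ and $1/4$.

\appendix

\section{Proof of Theorem \ref{t:lower}}\label{app:lower}

For a vector field $Y$ on $\R^p$, write $\sg Y=DY+DY^\top$. We prove that $Q[g]=0$ on $U$ whenever $g$ is smooth and $g=D\nu^\top P\,D\nu$ on $U$, where $\nu$ is $C^{k-1,1}$ and $P$ is a $C^{k-2,1}$ function with values in $\mathcal P$. The theorem is the case $P=\Omega^{-1}$.

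\medskip\noindent\textbf{(1) The polynomial $Q$.}
Let $J=\binom{p+k}{k}$. Consider triples of polynomials $(\nu^*,P^*,Y)$ on $\R^p$ of the following kind. The map $\nu^*$ is $\R^r$-valued, has degree at most $k$ and vanishes at $0$. The map $P^*$ is $\mathcal P$-valued and has degree at most $k$. The map $Y$ is $\R^p$-valued and homogeneous of degree $k+1$. These triples form an affine space of dimension
\[
r(J-1)+eJ+p\binom{p+k}{k+1}=\Big(r+e+\frac{p^2}{k+1}\Big)J-r<\frac{p(p+1)}2J .
\]
The right-hand side is the number of Taylor coefficients at $0$, up to order $k$, of the symmetric matrix field
\begin{equation}\label{e:jets}
D\nu^{*\top}P^*D\nu^*+\sg Y .
\end{equation}
These coefficients are polynomial functions of the triple. As they outnumber its coordinates, they satisfy a non-zero polynomial relation $Q$.

\medskip\noindent\textbf{(2) Expansion at almost every point.}
By Rademacher's theorem, $D^{k-1}\nu$ and $D^{k-2}P$ are differentiable at almost every point of $U$. Take such a point as the origin of coordinates $x$, and subtract a constant so that $\nu(0)=0$. Let $\nu^*$ and $P^\circ$ be the Taylor polynomials of $\nu$ and $P$, of degrees $k$ and $k-1$. Put $\zeta=\nu-\nu^*$, $\Pi=P-P^\circ$ and $A=D\nu(0)$. Then $D\zeta$ and $\Pi$ are $o(|x|^{k-1})$, and $\Pi$ takes values in the linear space $\mathcal P_0$ parallel to $\mathcal P$.

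Expand $g=D\nu^\top PD\nu$. Terms containing at least two of the remainders $D\zeta$ and $\Pi$ are $o(|x|^{2k-2})$, and hence $o(|x|^k)$. In terms containing one remainder, the other factors can be evaluated at $0$ with error $o(|x|^k)$. Therefore
\[
g-D\nu^{*\top}P^\circ D\nu^*=A^\top\Pi A+\sg\{A^\top P(0)\zeta\}+o(|x|^k).
\]
The left-hand side is smooth and is $o(|x|^{k-1})$. It thus equals $H+o(|x|^k)$, for a homogeneous polynomial field $H$ of degree $k$.

\medskip\noindent\textbf{(3) The leading term.}
Let $\Pi_t(x)=t^{-k}\Pi(tx)$ and $Y_t(x)=t^{-k-1}A^\top P(0)\zeta(tx)$. Then
\[
A^\top\Pi_tA+\sg Y_t\longrightarrow H
\]
locally uniformly as $t\downarrow0$. Convolve with a fixed smooth compactly supported probability density, and take the Taylor term of degree $k$ at $0$. This operation is continuous under locally uniform convergence, and it fixes $H$. It sends each field on the left into the space
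\[
\{A^\top\Pi^*A+\sg Y\},
\]
where $\Pi^*$ ranges over $\mathcal P_0$-valued homogeneous polynomials of degree $k$, and $Y$ over homogeneous polynomials of degree $k+1$. This space is finite-dimensional, hence closed, so $H=A^\top\Pi^*A+\sg Y$ for some such pair.

With $P^*=P^\circ+\Pi^*$, the field \eqref{e:jets} agrees with $g$ to order $k$ at $0$. Thus $Q[g]=0$ almost everywhere in $U$, and everywhere by continuity. \qed

\section{Proof of Theorem \ref{t:local}}\label{app:local}

We first pass from solutions of \eqref{e:main} to transformations.

\begin{lemma}\label{l:lift}
Suppose that Assumption \ref{a:model} holds and that $r\le d$.
\begin{enumerate}
\item[(a)] If $\mu,\Sigma,\nu,w$ are analytic near $\theta^0$, and \eqref{e:main} holds there with positive weights, then the conclusion of Theorem \ref{t:local} holds.
\item[(b)] If $\nu,w$ are smooth near $\Theta$, \eqref{e:main} holds there with positive weights, and $\nu$ is injective, then the conclusion of Theorem \ref{t:global} holds.
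\end{enumerate}
\end{lemma}

\begin{proof}
Extend $\nu$ and $w$ to $d$ components by setting $\nu_i=0$ and $w_i=1$ for $i>r$. Choose $d\times(d-p)$ matrix fields $M$ and $M'$ with
\begin{align*}
M^\top\Sigma^{-1}D\mu&=0,& M^\top\Sigma^{-1}M&=I,\\
M'^\top\diag(w)D\nu&=0,& M'^\top\diag(w)M'&=I .
\end{align*}
In case (a), Gram--Schmidt orthogonalisation gives analytic choices near $\theta^0$. In case (b), smooth choices exist because vector bundles over a convex open set are trivial. Put
\[
\Phi(\theta,z)=\mu(\theta)+M(\theta)z,\qquad \Psi(\theta,z)=\nu(\theta)+M'(\theta)z .
\]
At $z=0$ we have $D\Phi^\top\Sigma^{-1}D\Phi=g\oplus I=D\Psi^\top\diag(w)D\Psi$. Both maps are therefore local diffeomorphisms. The map $\tilde T=\Psi\circ\Phi^{-1}$ satisfies $\tilde T(\mu)=\nu$ and $D\tilde T(\mu)\Sigma D\tilde T(\mu)^\top=\diag(w)^{-1}$. This is \eqref{e:full}, and \eqref{e:main} shows that the first $r$ coordinates are lossless. This proves (a).

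In case (b), $\Phi$ and $\Psi$ are injective on the compact convex set $\Theta\times\{0\}$, so they embed a convex neighbourhood of it. Reflecting the first coordinate of $\Psi$ if necessary, we may assume that they have the same orientation. After a common translation and, if needed, reflection of their domain, both preserve orientation and the neighbourhood contains $0$. The maps
\[
y\mapsto t\Phi(0)+t^{-1}\{\Phi(ty)-\Phi(0)\},\qquad 0\le t\le1,
\]
form an isotopy from the linear map $D\Phi(0)$ to $\Phi$. Also, $D\Phi(0)$ is joined to the identity through invertible matrices. By the isotopy extension theorem \citep[Chapter~8]{hirsch}, $\Phi$ agrees near the compact set with a diffeomorphism of $\R^d$ that is the identity outside a compact set. The same holds for $\Psi$. Using these extensions in $\Psi\circ\Phi^{-1}$ proves (b).
\end{proof}

\noindent\textbf{(1) Rescaled unknowns.}
This step is shared with Appendix \ref{app:global}. Let $A$ be an $r\times p$ matrix with rows $a_i^\top$ and $A^\top A=I_p$. Complete it to an orthogonal matrix $(A\;N)$. For a function $u=(X,\phi,c)$ of $x\in\R^p$, with values in $\R^p\times\R^{r-p}\times\R^r$, set
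\begin{equation}\label{e:ansatz}
\nu=A(x+\epsilon^2X)+\epsilon N\phi,\qquad w_i=1+\epsilon^2c_i .
\end{equation}
Since $A^\top N=0$, expansion gives
\begin{equation}\label{e:expand}
\begin{split}
G(\nu,w)&=I_p+\epsilon^2\{\mathcal M(u)+\epsilon\mathcal R(u,\epsilon)\},\\
\mathcal M(u)&=\sum_{i=1}^rc_ia_ia_i^\top+\sg X+D\phi^\top D\phi .
\end{split}
\end{equation}
Here $\mathcal R$ is a polynomial in $\epsilon$. Its coefficients are linear combinations of terms
\begin{equation}\label{e:term}
b\,(\nabla f\,\nabla f'^\top+\nabla f'\,\nabla f^\top),
\end{equation}
where $b\in\{1,c_1,\dots,c_r\}$ and $f,f'$ are components of $x$, $X$ or $\phi$.

\medskip\noindent\textbf{(2) A model solution.}
The hypothesis gives $r\ge p$ and $2r-p\ge p(p-1)/2$. We claim that there are vectors $a_1,\dots,a_{2r-p}\in\R^p$ such that $\sum_{i\le r}a_ia_i^\top=I_p$ and
\begin{equation}\label{e:span}
\text{the forms $(a_i^\top x)^2$, $i\le 2r-p$, span the quadratic forms on $\{x_p=0\}$.}
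\end{equation}
To see this, list the first $p-1$ standard basis vectors, then their pairwise sums, and pad the list with zeros to length $2r-p$. Add the last basis vector to the $p$th member of the list. Now \eqref{e:span} holds and the first $r$ vectors span $\R^p$. A linear change of variables normalises $\sum_{i\le r}a_ia_i^\top$, and a rotation returns the hyperplane to $\{x_p=0\}$.

Use the first $r$ vectors as the rows of $A$. Define $u^0=(X^0,\phi^0,0)$ by
\[
\phi^0_j=\tfrac12(a_{r+j}^\top x)^2\quad(1\le j\le r-p),\qquad
X^0=-\tfrac16\sum_{j=1}^{r-p}(a_{r+j}^\top x)^3a_{r+j}.
\]
Then $D\phi^{0\top}D\phi^0=\sum_j(a_{r+j}^\top x)^2a_{r+j}a_{r+j}^\top=-\sg X^0$, so $\mathcal M(u^0)=0$.

After an affine change of parameter, assume that $\theta^0=0$ and $g(0)=I_p$. Put
\[
E=\mathcal M(u)+\epsilon\mathcal R(u,\epsilon)-\epsilon^{-2}\{g(\epsilon^3x)-I_p\}.
\]
This is analytic in $(x,\epsilon,u,Du)$, including at $\epsilon=0$, where it equals $\mathcal M(u)$. We will solve $E=0$ analytically in $(x,\epsilon)$ near $(0,0)$.

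\medskip\noindent\textbf{(3) Two cancellations.}
Since $G_{\alpha\beta}=\partial_\alpha\nu^\top\diag(w)\partial_\beta\nu$, the chain rule gives
\begin{equation}\label{e:chain}
\partial_lE_{\alpha\beta}=P_\alpha\cdot\partial_l\partial_\beta u+P_\beta\cdot\partial_l\partial_\alpha u+(\text{a function of }x,\epsilon,u,Du).
\end{equation}
Here $P_\alpha$ is the vector with blocks $A^\top\diag(w)\partial_\alpha\nu$, $\epsilon^{-1}N^\top\diag(w)\partial_\alpha\nu$ and $0$. It is polynomial in $(\epsilon,u,Du)$, because $N^\top A=0$. For indices $\alpha,\beta<t\le p$, define
\[
\Lambda_{\alpha\beta}=\partial_tE_{\alpha\beta}-\partial_\alpha E_{\beta t}-\partial_\beta E_{\alpha t}.
\]
By \eqref{e:chain}, second derivatives of $u$ enter $\Lambda_{\alpha\beta}$ only through $-2P_t\cdot\partial_\alpha\partial_\beta u$. Third derivatives enter $\partial_\alpha\partial_\beta E_{tt}$ only through $2P_t\cdot\partial_\alpha\partial_\beta\partial_tu$. Consequently $\Lambda_{\alpha\beta}$ contains no derivative of $\partial_tu$, and $\partial_t\Lambda_{\alpha\beta}+\partial_\alpha\partial_\beta E_{tt}$ contains no third derivative of $u$.

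\medskip\noindent\textbf{(4) Induction on the number of variables.}
For $t=0,\dots,p$ we construct an analytic function $u(x_1,\dots,x_t,\epsilon)$ near the origin, with the remaining coordinates set to zero. It will equal $u^0$ when $\epsilon=0$, and satisfy $E_{\alpha\beta}=0$ for $\alpha,\beta\le t$. For $t=0$, take $u=u^0(0)$. Suppose that $u$ has been constructed for $t-1$. In what follows, $\alpha\le\beta<t$.

We first choose $V=\partial_tu$ on $\{x_t=0\}$ so that
\begin{equation}\label{e:init}
E_{tt}=0,\qquad E_{\alpha t}=0,\qquad \Lambda_{\alpha\beta}=0 .
\end{equation}
By step (3), these are analytic equations for $V$ that involve none of its derivatives. When $\epsilon=0$ they are solved by $\partial_tu^0$. Since $D\phi^0(0)=0$, their Jacobian with respect to $V$ at the origin is
\begin{equation}\label{e:jac}
(\dot X,\dot\phi,\dot c)\longmapsto
\Big(2\dot X_t,\ \ \dot X_\alpha,\ \ \sum_{i\le r}\dot c_i\,a_{i,\alpha}a_{i,\beta}-2\sum_{j\le r-p}\dot\phi_j\,a_{r+j,\alpha}a_{r+j,\beta}\Big).
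\end{equation}
This is surjective by \eqref{e:span}. Fix a subspace $L\subset\R^{2r}$ on which it is bijective. The analytic implicit function theorem gives a solution $V\in\partial_tu^0+L$ of \eqref{e:init}, equal to $\partial_tu^0$ when $\epsilon=0$.

Next consider the evolution equations
\begin{equation}\label{e:evol}
\partial_tE_{tt}=0,\qquad\partial_tE_{\alpha t}=0,\qquad
\partial_t\Lambda_{\alpha\beta}+\partial_\alpha\partial_\beta E_{tt}=0 .
\end{equation}
They are of second order by step (3), and $u^0$ solves them when $\epsilon=0$. The term $\partial_\alpha\partial_\beta E_{tt}$ does not involve $\partial_t^2u$, so their Jacobian with respect to $\partial_t^2u$ at the origin is again \eqref{e:jac}. Require $\partial_t^2u\in\partial_t^2u^0+L$. The implicit function theorem then expresses $\partial_t^2u$ as an analytic function of $x$, $\epsilon$, $u$ and the other derivatives of $u$ of order at most two.

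Apply the Cauchy--Kovalevskaya theorem to this system, with initial data $(u,V)$ and with $\epsilon$ as an additional tangential variable. It gives an analytic solution near the origin. By uniqueness, this solution equals $u^0$ when $\epsilon=0$.

Equations \eqref{e:init} and \eqref{e:evol} imply first that $E_{tt}$ and $E_{\alpha t}$ vanish identically, and then that $\Lambda_{\alpha\beta}$ does. Hence $\partial_tE_{\alpha\beta}=0$, and $E_{\alpha\beta}=0$ by the induction hypothesis. This completes the induction.

\medskip\noindent\textbf{(5) Conclusion.}
Take $t=p$ and fix a small $\epsilon>0$. Then \eqref{e:ansatz} has positive weights and satisfies $G(\nu,w)(x)=g(\epsilon^3x)$ near $0$. The functions $\epsilon^3\nu(\theta/\epsilon^3)$ and $w(\theta/\epsilon^3)$ solve \eqref{e:main}, and Lemma \ref{l:lift}(a) applies. \qed

\section{Proof of Theorem \ref{t:global}}\label{app:global}

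Let $\mathcal B=C^{2,1/2}(\R^p)$ be the Banach algebra of functions whose derivatives up to order two are bounded and uniformly H\"older continuous with exponent $1/2$. We use the same symbol for vector and matrix fields. The operator $(1-\Delta)^{-1}$ is bounded from $C^{0,1/2}(\R^p)$ to $\mathcal B$ \citep[Chapter~4]{krylov}, and commutes with translations and derivatives. The next lemma is a weighted form of the device of \citet{gunther89}.

\begin{lemma}\label{l:gunther}
Suppose that $b\in\mathcal B$ and $\nabla f,\nabla f'\in C^{1,1/2}(\R^p)$. Then the field \eqref{e:term} equals $\sg Y+Z$, where $Y,Z\in\mathcal B$ are bounded trilinear functions of $(b,\nabla f,\nabla f')$ that commute with translations.
\end{lemma}

\begin{proof}
Call the field $F$, and put $y=b(\Delta f\,\nabla f'+\Delta f'\,\nabla f)$. In both $(\Delta F)_{\alpha\beta}$ and $(\sg y)_{\alpha\beta}$, the terms containing third derivatives are
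\[
b\,(\partial_\alpha\Delta f\,\partial_\beta f'+\partial_\beta\Delta f\,\partial_\alpha f'
+\partial_\alpha\Delta f'\,\partial_\beta f+\partial_\beta\Delta f'\,\partial_\alpha f).
\]
Thus $z=(1-\Delta)F+\sg y$ is a trilinear expression in derivatives of $b$ of order at most two, and derivatives of $f,f'$ of orders one and two. By mollification, this identity holds in the sense of distributions under the stated regularity. Both $y$ and $z$ lie in $C^{0,1/2}$. Take $Y=-(1-\Delta)^{-1}y$ and $Z=(1-\Delta)^{-1}z$.
\end{proof}

\begin{lemma}\label{l:flat}
Let $r_0=\lfloor p^2/4\rfloor+2p+1$. There is a $\delta>0$ with the following property. For every smooth compactly supported symmetric matrix field $h$ with $\|h\|_{\mathcal B}<\delta$, there are a smooth injective map $\nu:\R^p\to\R^{r_0}$ and smooth positive weights $w$ such that $G(\nu,w)=I_p+h$.
\end{lemma}

\begin{proof}
\textbf{(1) A periodic model solution.}
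Split $x=(x',x'')$ into blocks of sizes $p_1=\lfloor p/2\rfloor$ and $p_2=\lceil p/2\rceil$, so that $r_0-p=(p_1+1)(p_2+1)$. List the standard basis vectors and their pairwise sums within each block. There are
\[
\tfrac12p_1(p_1+1)+\tfrac12p_2(p_2+1)\le p_1p_2+\tfrac12(p+1)\le r_0
\]
of these. Pad the list with zeros to form the rows of an $r_0\times p$ matrix $A_0$, and put $A=A_0(A_0^\top A_0)^{-1/2}$. Then $A^\top A=I_p$, and the matrices $a_ia_i^\top$ span the block-diagonal symmetric matrices.

A torus embeds as a hypersurface in Euclidean space. Hence there are smooth periodic immersions $\psi_j:\R^{p_j}\to\R^{p_j+1}$, for $j=1,2$. Define
\[
\phi^0(x)=\psi_1(x')\otimes\psi_2(x''),\qquad X^0=-\tfrac18\nabla|\phi^0|^2 .
\]
For $\alpha$ in the first block and $\beta$ in the second,
\[
\partial_\alpha\phi^0\cdot\partial_\beta\phi^0
=(\partial_\alpha\psi_1\cdot\psi_1)(\psi_2\cdot\partial_\beta\psi_2)
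=\tfrac14\partial_\alpha\partial_\beta|\phi^0|^2=-(\sg X^0)_{\alpha\beta}.
\]
Thus $\sg X^0+D\phi^{0\top}D\phi^0$ is block diagonal. We can therefore choose a smooth periodic $c^0$ such that $u^0=(X^0,\phi^0,c^0)$ satisfies $\mathcal M(u^0)=0$.

For the same range of $\alpha$ and $\beta$, the vectors $\partial_\alpha\partial_\beta\phi^0=\partial_\alpha\psi_1\otimes\partial_\beta\psi_2$ are linearly independent at every point. It follows that
\[
\mathcal L(x):(v,\tilde c)\longmapsto\sum_i\tilde c_ia_ia_i^\top-2\big(v\cdot\partial_\alpha\partial_\beta\phi^0(x)\big)_{\alpha,\beta\le p}
\]
maps onto the symmetric matrices: choose $v$ to match the off-diagonal block, and then $\tilde c$ to match the diagonal blocks. Its right inverse $K=\mathcal L^*(\mathcal L\mathcal L^*)^{-1}$ is smooth and periodic.

\medskip\noindent\textbf{(2) Perturbation.}
Take as unknowns a vector field $\xi\in\mathcal B$ and a symmetric matrix field $S\in\mathcal B$. Put $(v,\tilde c)=KS$ and $u=u^0+(\xi,v,\tilde c)$. The product rule gives
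\[
\mathcal M(u)=\sg(\xi+D\phi^{0\top}v)+S+Dv^\top Dv .
\]
Applying Lemma \ref{l:gunther} term by term, write
\[
Dv^\top Dv+\epsilon\mathcal R(u,\epsilon)=\sg\mathcal Y+\mathcal Z .
\]
Here $\mathcal Y$ and $\mathcal Z$ are continuous polynomial maps of $(\xi,S,\epsilon)$ into $\mathcal B$. When $\epsilon=0$ they are homogeneous quadratic maps of $S$. By \eqref{e:expand}, we obtain $G(\nu,w)=I_p+\epsilon^2h'$ if
\begin{equation}\label{e:system}
\xi+D\phi^{0\top}v+\mathcal Y=0,\qquad S+\mathcal Z=h' .
\end{equation}

Introduce a further parameter $\tau\in\R^p$ by replacing $u^0$ and $K$ in \eqref{e:system} with their translates by $\tau$. These translates depend smoothly on $\tau$ as elements of $\mathcal B$. At $(\epsilon,h',\tau)=0$, the system has the solution $(\xi,S)=0$. Its derivative there is $(\xi,S)\mapsto(\xi+D\phi^{0\top}v,S)$, which is invertible on $\mathcal B$. By the implicit function theorem, for all small $(\epsilon,h',\tau)$ there is a unique solution $\sigma(\epsilon,h',\tau)$ in a fixed ball about $0$, and $\sigma$ is a smooth map.

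Fix a small $\epsilon>0$. For $\delta$ small enough we may take $h'=h/\epsilon^2$, and use the solution $\sigma(\epsilon,h',0)$. The weights $1+\epsilon^2c_i$ are positive. Also $A^\top\nu=x+\epsilon^2X$ is injective, because $\epsilon^2\sup\|DX\|<1$.

\medskip\noindent\textbf{(3) Smoothness.}
Translation preserves the norm of $\mathcal B$ and commutes with all operations in \eqref{e:system}. Uniqueness therefore gives, for small $\tau$,
\[
\sigma(\epsilon,h',0)(x+\tau)=\sigma\big(\epsilon,h'(\cdot+\tau),\tau\big)(x).
\]
The right-hand side is smooth in $\tau$, since $h'$ is smooth with compact support. Hence the solution is smooth, and so are $\nu$ and $w$.
\end{proof}

To prove the theorem, modify $g$ away from $\Theta$ so that it is smooth and positive definite on a closed ball containing $\Theta$ in its interior. Choose $\kappa>0$ such that $g-\kappa I_p$ is positive definite on this ball. By the Nash--Kuiper theorem \citep{nash54,kuiper}, every smooth metric on a closed $p$-dimensional ball is induced by a $C^1$ map into $\R^{p+1}$. Apply this to $g-\kappa I_p$ and mollify. We obtain a smooth map $f$ into $\R^{p+1}$ for which $g-\kappa I_p-Df^\top Df$ is uniformly as small as we wish near $\Theta$. Using a cut-off function, we can thus write
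\[
g=Df^\top Df+\kappa(I_p+h)\quad\text{near }\Theta,
\]
where $h$ is smooth, has compact support and satisfies $\sup|h|<\delta/2$.

The derivatives of $h$ may be large. However, $\|h(\cdot/\lambda)\|_{\mathcal B}\le\sup|h|+\mathcal O(1/\lambda)<\delta$ for large $\lambda$. Let $(\hat\nu,\hat w)$ be the solution given by Lemma \ref{l:flat} for $h(\cdot/\lambda)$, and set
\[
\nu(\theta)=\big(f(\theta),\ \lambda^{-1}\hat\nu(\lambda\theta)\big),\qquad
w(\theta)=\big(1,\dots,1,\ \kappa\hat w(\lambda\theta)\big).
\]
Then $\nu$ is injective, and \eqref{e:main} holds near $\Theta$ with $p+1+r_0=\lfloor p^2/4\rfloor+3p+2$ terms. For larger $r$, append components with $\nu_i=0$ and $w_i=1$. Lemma \ref{l:lift}(b) completes the proof. \qed

\section{Proof of Theorem \ref{t:post}}\label{app:post}

\noindent\textbf{(1) The transformed summaries.}
Fix $\theta\in\Theta$, let $B=D\tilde T(\mu)\Sigma^{1/2}$, and define the diffeomorphism
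\[
F(z)=\sqrt m\,B^{-1}\{\tilde T(\mu+m^{-1/2}\Sigma^{1/2}z)-\tilde T(\mu)\}.
\]
The map $\tilde T$ has bounded second derivatives, and $D\tilde T$ and its inverse are bounded. Hence, uniformly in $\theta$,
\[
|F(z)|\le C|z|,\qquad |F(z)-z|\le Cm^{-1/2}|z|^2,\qquad |\log\det DF(z)|\le Cm^{-1/2}|z| .
\]
Let $Z\sim\N(0,I_d)$. The log ratio of the density of $F(Z)$ to that of $Z$, evaluated at $F(z)$, is
\[
\ell(z)=\tfrac12\{|F(z)|^2-|z|^2\}-\log\det DF(z).
\]
The total variation distance between the two laws is $\mathbb E(1-e^{-\ell(Z)})_+\le\mathbb E|\ell(Z)|\le Cm^{-1/2}$, after enlarging $C$. By Assumption \ref{a:clt} and \eqref{e:full}, the law $p_\theta$ of $\tilde T(s)$ is therefore within $\eta=\rho_m+Cm^{-1/2}$ of
\[
\N(\nu,\Omega/m)\otimes\N(0,I_{d-r}/m).
\]

\medskip\noindent\textbf{(2) The expected synthetic likelihood.}
The function
\[
q_\theta(y,y')=\mathbb E_\theta[\N(y\mid\nu_n,\Omega_n)]\;\N(y'\mid0,I_{d-r}/m)
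\]
is a probability density. Its second factor does not depend on $\theta$, so $\pi_n$ is the posterior under $q_\theta$ given $\tilde T(s_y)$. Replacing the $n$ transformed simulations by independent draws from $\N(\nu,\Omega/m)$ changes $q_\theta$ by at most $n\eta$ in total variation.

After this replacement and standardisation, the first factor is a product of $r$ copies of the mixture $\mathbb E\,\N(0,V+1/n)$, where $(n-1)V\sim\chi^2_{n-1}$. By convexity, the Kullback--Leibler divergence of this mixture from $\N(0,1)$ is at most
\[
\tfrac12\mathbb E\{V+n^{-1}-1-\log(V+n^{-1})\}\le\tfrac12\{n^{-1}-\mathbb E\log V\}\le\frac3{2(n-1)} .
\]
The last step uses $-\mathbb E\log V=\log x-\Gamma'(x)/\Gamma(x)\le1/x$, with $x=(n-1)/2$. By Pinsker's inequality, the product is within $\sqrt{3r/\{4(n-1)\}}\le\sqrt{r/n}$ of $\N(0,I_r)$. Altogether,
\[
\sup_{\theta\in\Theta}\tv(p_\theta,q_\theta)\le\sqrt{r/n}+(n+1)\eta .
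\]

\medskip\noindent\textbf{(3) The posteriors.}
The same bound holds for the distance between the joint laws $\pi(d\theta)p_\theta$ and $\pi(d\theta)q_\theta$, and hence between their data marginals. Form a third joint law from the data marginal of the first and the posterior of the second. Its distance from the first is the expected distance between the posteriors. Its distance from the second is the distance between the data marginals. The triangle inequality now gives the stated bound, since conditioning on $\tilde T(s_y)$ is the same as conditioning on $s_y$. \qed

\end{document}
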